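# DIMENSION-DEPENDENT COMPLEXITY BOUNDS FOR INCREMENTAL METHODS WITH DETERMINISTIC NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many component subgradients a deterministic method needs to minimize a sum of $m$ Lipschitz convex functions of $n$ variables. Let $1/K$ be the required relative accuracy. We give an incremental cutting plane method that uses

$$O\Big(n\ln(1+K^2/n)+mn\ln(1+K/n)\Big)$$

component subgradients and no function values. The first term is the cost of minimizing a single function, and the second is at most $mK$. Each iteration solves auxiliary convex programs, whose cost is not counted. With bounded deterministic errors in the subgradients, the same count suffices to reach an explicit error floor. If the minima are sharp and the only error is noise below the sharpness modulus, a restarted version converges linearly to an exact solution. The count also applies to sums of Lipschitz saddle functions and of bounded monotone operators. For deterministic methods, even with exact values and subgradients, we prove that the count is optimal up to an absolute constant when $n\ge K\ln(mK)$. It is optimal up to a factor $O(\ln n\,\ln(mn))$ when $m\geq2$ and $n$ exceeds a constant multiple of $\ln(mn)$.

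## 1. INTRODUCTION

Consider the problem

$$\begin{aligned}&\text{minimize } f(x)=\sum_{i=1}^m f_i(x)\\ &\text{subject to } x\in X,\end{aligned}\tag{1.1}$$

where $X\subset\Re^n$ is closed and convex, and each $f_i:\Re^n\to\Re$ is convex with Lipschitz constant $C_i>0$. We write $f^*$ for the optimal value and $X^*$ for the optimal set. The norm $\|\cdot\|$ is Euclidean, $\mathcal P_S$ is the projection on a set $S$, and $x'y$ is the inner product. A point $x_0\in X$ and a bound $d\ge dist(x_0,X^*)$ are given.

A method learns about $f$ through *calls*. In a call, it chooses one index $i$ and one point $x$, and receives

$$\tilde g=g+r,\qquad \|r\|\le R_i,\tag{1.2}$$

where $g$ is an $\epsilon_i$-subgradient of $f_i$ at $x$:

$$f_i(y)\ge f_i(x)+g'(y-x)-\epsilon_i,\qquad\forall\ y\in\Re^n.\tag{1.3}$$

The errors need not diminish, and they may depend on the whole past. For a tolerance $\delta>0$, let

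$$C=\sum_{i=1}^mC_i,\qquad R=\sum_{i=1}^mR_i,\qquad\epsilon=\sum_{i=1}^m\epsilon_i,\qquad K=\frac{Cd}{\delta}.$$

This error model is that of Nedić and Bertsekas [NeB10]; see also Solodov and Zavriev [SoZ98] and Kiwiel [Kiw04]. It is shown in [NeB10] that ordinary and incremental subgradient methods approach $f^*$ to within $\epsilon+Rd$, where $d$ there bounds the distance of all iterates from $X^*$. For sharp minima with modulus $\mu>R$, the error becomes $\mu\epsilon/(\mu-R)$. Incremental methods are meant to save component evaluations, so it is natural to ask how few calls suffice to reach these error levels.

For one function and exact information, the theory of Nemirovski and Yudin [NeY83] gives order $K^2$ calls in high dimension and order $n\ln K$ calls at high accuracy. Recent methods that cover both regimes appear in [Opt26] and in Gladin [Gla26]. Applying any of these methods to the full sum multiplies its cost by $m$. The estimates of [NeB01] give order $mK^2$ calls for the cyclic incremental subgradient method, and order $K^2$ calls, for accuracy in expectation, with a randomized order. Woodworth and Srebro [WoS16] proved that deterministic methods need order $mK$ calls, in a dimension of order $mK$, and attained this bound with exact proximal mappings of the components. Dong, Jiang, Lee, Padmanabhan, and Ye [DJL22] obtained a count nearly linear in $\sum_in_i$ when $f_i$ depends on only $n_i$ coordinates. For general components, their count is again that of a cutting plane method applied to the full sum.

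We show that the cost of minimizing one function has to be paid only once, and not once per component. Let

$$\Gamma(K)=n\ln\Big(1+\frac{K^2}{n}\Big)+mn\ln\Big(1+\frac Kn\Big).\tag{1.4}$$

Our main results are the following.

(a) If $K\ge1$ and the bounds $R_i\le C_i$ are known, a deterministic method finds $\bar x\in X$ with
$$f(\bar x)\le f^*+\epsilon+Rd+\delta$$
in $O(\Gamma(K))$ calls, for all $m$ and $n$ (Prop. 3.1). It uses no function values, so errors in those values are immaterial.

(b) Let $K\ge4$, let $X$ be a ball, and let $C_i=C/m$. If $n\ge K\ln(mK)$, every deterministic method needs $\Omega(\Gamma(K))$ calls to reach accuracy $\delta$, even if calls return exact values and subgradients. If $m\ge2$ and $n\ge910\ln(mn)$, it needs $\Omega\big(\Gamma(K)/(\ln n\,\ln(mn))\big)$ calls (Prop. 4.1).

All implied constants are absolute. For $n\ge K\ln(mK)$, the deterministic complexity is therefore of exact order

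$$n\ln(1+K^2/n)+mK.$$

In particular, if $mK\le\min\{n,K^2\}$, a sum of $m$ functions accessed one at a time costs the same, up to a constant, as a single function.

These results concern the number of calls. The method chooses the order of the components and solves auxiliary convex programs exactly. We have not optimized the constants, and a logarithmic gap remains in low dimension.

The method builds on the inscribed ellipsoids of Tarasov, Khachiyan, and Erlikh [TKE88] (see also [Kha90]) and on the accuracy certificates of Nemirovski, Onn, and Rothblum [NOR10]. It works in a space of dimension about $mn$, with one unknown affine function per component, in the spirit of Fitzpatrick's linearization of monotonicity [Fit88]. Two observations make this efficient. First, in that space we can identify a component that will yield a cut *before* calling it. Second, the query points lie close to subspaces of small dimension, so most of the added variables cost almost nothing. We measure their cost by a log-determinant, as is common in online learning [CCG05].

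### Motivating Example

In the network discussed in [NeB10], node $i$ holds $f_i$ and exchanges quantized vectors with a fusion center. If coordinates are rounded to multiples of $1/Q$ in both directions, Eqs. (1.2)–(1.3) hold with $R_i=\sqrt n/(2Q)$ and $\epsilon_i=C_i\sqrt n/Q$. A call is one exchange between the center and one node, so our bounds measure communication.

Suppose that $m=K^{1/2}$ and $n=K^{3/2}$. The bounds for the cyclic method, the randomized method, and a cutting plane method on the full sum are of order $K^{5/2}$, $K^2$, and $K^2\ln K$, respectively. Our method uses order $K^{3/2}\ln K$ exchanges.

### Paper Organization

Section 2 describes the method and bounds its number of iterations for arbitrary bounded replies. Section 3 derives the error bounds under noise, including the case of sharp minima. Section 4 contains the lower bounds. Section 5 treats saddle point problems and variational inequalities.

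## 2. AN INCREMENTAL CUTTING PLANE METHOD

In this section there is no objective function. We are given a nonempty compact convex subset $Y$ of the unit ball, positive weights $\pi_1,\dots,\pi_m$ with sum 1, and a scalar $K\ge1$. At iteration $k$, the method submits an index $i_k$ and a point $x_k\in Y$, and receives an arbitrary vector $h_k$ with $\|h_k\|\le1$.

To cover components that depend on few variables, we also fix subspaces $L_i\subset\Re^n$ of dimensions $n_i\ge1$, and we define

$$\nu=\sum_{i=1}^mn_i,\qquad\Gamma(K)=n\ln\Big(1+\frac{K^2}n\Big)+\nu\ln\Big(1+\frac{mK}\nu\Big).\tag{2.1}$$

When $L_i=\Re^n$ for all $i$, this is Eq. (1.4). We will use repeatedly the inequality

$$\ln(1+\alpha t)\le\alpha\ln(1+t),\qquad\forall\ \alpha\ge1,\ t\ge0.\tag{2.2}$$

Let $U$ be the set of all tuples $u=(x,a_1,\dots,a_m)$, where $x\in Y$ and the $a_i$ are affine functions of the form

$$a_i(z)=y_i'z+s_i,\qquad y_i\in L_i,\quad\|y_i\|\le1,\quad-3\le s_i\le1.$$

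Define

$$A(u,z)=\sum_{i=1}^m\pi_ia_i(z),\qquad W=\big\{u\in U\mid A(u,z)\ge1/K\ \text{ for all } z\in Y\big\}.$$

The sets $U$ and $W$ are convex and compact. The $k$th reply defines an affine function of $u$,

$$\ell_k(u)=a_{i_k}(x_k)-h_k'(x_k-x).\tag{2.3}$$

One may think of $a_i$ as a conjectured minorant of a multiple of $f_i(\cdot)-f_i(x)$. With exact subgradients, true minorants satisfy $\ell_k(u)\le0$. An element of $W$ asserts that every point of $Y$, including $x$ itself, is worse than $x$. This is false, and the numbers $a_i(x)$ show which component can refute it.

Set $\lambda=180\,\Gamma(K)$. Using orthonormal coordinates in each $L_i$, we identify $u$ with the vector

$$\sqrt\lambda\,\Big(x,\ \frac{(y_1,s_1)}{\sqrt m},\ \dots,\ \frac{(y_m,s_m)}{\sqrt m}\Big)\in\Re^{n+\nu+m}.$$

Then $\|u\|^2\le11\lambda$ on $U$. In these coordinates, the gradient $c_k$ of $\ell_k$ vanishes outside two blocks. It equals

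$$\frac{h_k}{\sqrt\lambda}\ \text{ in the block of }x,\qquad\sqrt{\frac m\lambda}\,\big(\mathcal P_{L_{i_k}}[x_k],1\big)\ \text{ in the block of }a_{i_k}.\tag{2.4}$$

For a positive definite matrix $\Sigma$, let

$$\Psi(u,\Sigma)=\|u\|^2+\mathrm{tr}(\Sigma-I)-\ln\det\Sigma.$$

This function is nonnegative and has compact level sets.

### The Incremental Cutting Plane Method

**Step 0** (*Initialization*) Set $k=0$.

**Step 1** (*Termination test*) Let $U_k=\{u\in U\mid\ell_j(u)\le0\text{ for all }j<k\}$. If $U_k\cap W$ is empty, stop and return a minimizer $\bar x$ of $\max_{u\in U_k}A(u,z)$ over $z\in Y$.

**Step 2** (*Centering*) Let $(u_k,\Sigma_k)$ minimize $\Psi(u,\Sigma)$ subject to

$$u\in W,\qquad\ell_j(u)+\sqrt{c_j'\Sigma c_j}\le1/K,\quad\forall\ j<k.\tag{2.5}$$

Write $u_k=(x_k,a_{1,k},\dots,a_{m,k})$ and $\Psi_k=\Psi(u_k,\Sigma_k)$.

**Step 3** (*Component selection*) Let $i_k$ be the first index $i$ with $a_{i,k}(x_k)\ge1/K$.

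**Step 4** (*Call*) Submit $(i_k,x_k)$ and receive $h_k$. Replace $k$ by $k+1$ and return to Step 1.

The steps are well defined. If $s_i=-3$, then $a_i\le-2$ on $Y$, so $\ell_j(u)\le0$ whenever $i_j=i$. Hence $U_k$ is nonempty. In Step 2, any point of $U_k\cap W$ is feasible with a sufficiently small $\Sigma$. The index in Step 3 exists because $A(u_k,x_k)\ge1/K$. Whatever the reply is, we have

$$\ell_k(u_k)\ge1/K.\tag{2.6}$$

With $\Sigma=B^2$ and $B$ positive definite, Step 2 is a convex program in $(u,B)$.

The first lemma shows that $\Psi_k$ grows at a fixed rate, and that its growth controls the movement of the iterates.

**Lemma 2.1:** If Step 2 is executed at iterations $k$ and $l$ with $k<l$, then

$$\lambda\|x_l-x_k\|^2\le2(\Psi_l-\Psi_k),\qquad\Psi_{k+1}\ge\Psi_k+\frac15.\tag{2.7}$$

**Proof:** Choose an invertible matrix $F$ and a positive diagonal matrix $D$ with $\Sigma_k=FF'$ and $\Sigma_l=FD^2F'$. Let $\theta$ be the smallest diagonal entry of $D$, and set

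$$\bar u=\frac{u_k+u_l}2,\qquad v=u_l-u_k,\qquad\bar\Sigma=F\Big(\frac{I+D}2\Big)^2F',\qquad G=FDF'.$$

We claim that both $(\bar u,\bar\Sigma)$ and $(\bar u,G+vv'/4)$ satisfy the constraints (2.5) of iteration $k$. For $j<k$, consider the slacks

$$\alpha=1/K-\ell_j(u_k)\ge\|F'c_j\|,\qquad\beta=1/K-\ell_j(u_l)\ge\|DF'c_j\|.$$

The slack at $\bar u$ is $(\alpha+\beta)/2$, which bounds $(c_j'\bar\Sigma c_j)^{1/2}$ by the triangle inequality. Since $c_j'v=\alpha-\beta$, we also have

$$c_j'\Big(G+\frac{vv'}4\Big)c_j\le\alpha\beta+\frac{(\alpha-\beta)^2}4=\Big(\frac{\alpha+\beta}2\Big)^2.$$

This proves the claim.

Both $\bar\Sigma$ and $G$ are bounded above by $(\Sigma_k+\Sigma_l)/2$ in the semidefinite order. Moreover,

$$\|\bar u\|^2=\frac{\|u_k\|^2+\|u_l\|^2}2-\frac{\|v\|^2}4,\qquad\det G=\sqrt{\det\Sigma_k\det\Sigma_l},\qquad\frac{\det\bar\Sigma}{\det G}\ge\frac{(1+\theta)^2}{4\theta}\ge1.$$

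The value of $\Psi$ at each of the two feasible pairs is at least $\Psi_k$. This gives, respectively,

$$\Psi_l-\Psi_k\ge\frac{\|v\|^2}2+2\ln\frac{(1+\theta)^2}{4\theta},\tag{2.8}$$

$$\Psi_l-\Psi_k\ge2\ln\Big(1+\frac{v'G^{-1}v}4\Big).\tag{2.9}$$

In deriving Eq. (2.9), the trace of $vv'/4$ cancels the term $-\|v\|^2/4$. Since $\|v\|^2\geq\lambda\|x_l-x_k\|^2$, Eq. (2.8) yields the first assertion.

Now take $l=k+1$. By Eqs. (2.5) and (2.6), we have $c_k'v\le-(c_k'\Sigma_lc_k)^{1/2}$. Since $c_k\ne0$, the Cauchy–Schwarz inequality gives $v'\Sigma_l^{-1}v\ge1$, so that

$$v'G^{-1}v\ge\theta\,v'\Sigma_l^{-1}v\ge\theta.$$

Using Eq. (2.8) if $\theta\le1/2$, and Eq. (2.9) otherwise, we obtain $\Psi_{k+1}-\Psi_k\ge2\ln(9/8)>1/5$. **Q.E.D.**

The next lemma shows that the cuts have a small effective dimension.

**Lemma 2.2:** Suppose that Step 2 is executed at iteration $T$, and that $\alpha=\Psi_T/\lambda\ge1$. Then the matrix $M=K^2\sum_{k<T}c_kc_k'$ satisfies

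$$\ln\det(I+M)\le90\,\alpha\,\Gamma(K).$$

**Proof:** By Lemma 2.1, $T\le5\alpha\lambda$. Let $M_1$ be the principal submatrix of $M$ corresponding to $x$, and let $M_2$ be the complementary principal submatrix. Fischer's inequality gives

$$\det(I+M)\le\det(I+M_1)\det(I+M_2).$$

By Eq. (2.4), $\mathrm{tr}\,M_1\le5\alpha K^2$. Concavity of the logarithm and Eq. (2.2) yield

$$\ln\det(I+M_1)\le5\alpha\,n\ln(1+K^2/n).\tag{2.10}$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $M_2$, followed by zeros, and put $\beta=\sqrt{10}\,\alpha K$. By Eq. (2.4),

$$\sum_j\sigma_j\le\frac{2mK^2T}\lambda\le m\beta^2.\tag{2.11}$$

Fix an integer $r\ge1$ and divide $[0,\Psi_T]$ into $r$ intervals of equal length. Group the indices $k<T$ according to the interval containing $\Psi_k$, and select one query point from each nonempty group. By Lemma 2.1, every $x_k$ is within squared distance $2\alpha/r$ of a selected point.

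For each selected point $z$ and each $i$, form the vector equal to $(\mathcal P_{L_i}[z],1)$ in the block of $a_i$ and zero elsewhere. These vectors span a subspace of dimension at most $mr$. The part of $c_k$ outside the block of $x$ is within squared distance $(m/\lambda)(2\alpha/r)$ of this subspace. The variational characterization of sums of eigenvalues therefore gives

$$mr\,\sigma_{2mr}\le\sum_{j>mr}\sigma_j\le K^2\,T\,\frac{2m\alpha}{\lambda r}\le\frac{m\beta^2}r.$$

For $j>2m$, take $r=\lfloor j/(2m)\rfloor\ge j/(4m)$ to obtain $\sigma_j\le(4m\beta/j)^2$. For the first $2m$ eigenvalues, Eq. (2.11) and concavity give

$$\sum_{j\le2m}\ln(1+\sigma_j)\le2m\ln\Big(1+\frac{\beta^2}2\Big)\le\sum_{j\le2m}\ln\Big(1+\frac{(4m\beta)^2}{j^2}\Big).$$

The order of $M_2$ is $\nu+m\le2\nu$. Hence, with $s=2m\beta/\nu$,

$$\ln\det(I+M_2)\le\int_0^{2\nu}\ln\Big(1+\frac{(4m\beta)^2}{t^2}\Big)dt=2\nu\Big(\ln(1+s^2)+2s\arctan\frac1s\Big).$$

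We have $\ln(1+s^2)\le2\ln(1+s)$ and $2s\arctan(1/s)\le\min\{\pi s,2\}\le5\ln(1+s)$. Thus, by Eq. (2.2),

$$\ln\det(I+M_2)\le14\,\nu\ln(1+s)\le28\sqrt{10}\,\alpha\,\nu\ln(1+mK/\nu).$$

Since $28\sqrt{10}<90$, adding Eq. (2.10) completes the proof. **Q.E.D.**

**Proposition 2.1:** For any replies with $\|h_k\|\le1$, the method stops after at most $2\cdot10^4\,\Gamma(K)$ calls. Its output $\bar x\in Y$ has the following property. If $x\in Y$, and the functions $a_i(z)=y_i'z+s_i$ satisfy $y_i\in L_i$, $\|y_i\|\le1$, $s_i\le1$, and

$$a_{i_k}(x_k)\le h_k'(x_k-x)\qquad\text{for every call }k,\tag{2.12}$$

then $\sum_i\pi_ia_i(\bar x)<1/K$.

**Proof:** Suppose that the method does not stop at iteration $T$, and take $u\in U_T\cap W$. With $M$ as in Lemma 2.2, let $\Sigma=(I+M)^{-1}$. For $j<T$,

$$c_j'\Sigma c_j\le c_j'(I+K^2c_jc_j')^{-1}c_j\le1/K^2,$$

so $(u,\Sigma)$ is feasible in Step 2. Since $\mathrm{tr}(\Sigma-I)\le0$,

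$$\Psi_T\le11\lambda+\ln\det(I+M).$$

If $\Psi_T\ge\lambda$, Lemma 2.2 and the choice of $\lambda$ bound the last term by $\Psi_T/2$. In all cases, then, $\Psi_T\le22\lambda$, and Lemma 2.1 gives $T\le110\lambda$. The number of calls is at most $110\lambda+1\le2\cdot10^4\,\Gamma(K)$, where we use $\Gamma(K)\ge1$.

At termination, $U_k\cap W$ is empty. The function $A$ is affine in each argument, and $U_k$ and $Y$ are convex and compact. By the minimax theorem,

$$\max_{u\in U_k}A(u,\bar x)=\max_{u\in U_k}\min_{z\in Y}A(u,z)<1/K.$$

Given $x$ and $a_i$ as in the statement, replace each $s_i$ by $\max\{s_i,-3\}$. This preserves Eq. (2.12), produces an element of $U_k$, and does not decrease $\sum_i\pi_ia_i(\bar x)$. **Q.E.D.**

## 3. CONVERGENCE PROPERTIES UNDER DETERMINISTIC NOISE

We now return to problem (1.1).

**Assumption 3.1:** Each $f_i$ is convex and $C_i$-Lipschitz on $\Re^n$, and depends on $x$ only through $\mathcal P_{L_i}[x]$. The replies satisfy Eqs. (1.2)–(1.3) with $R_i\le C_i$. The scalars $C_i$, $R_i$ and the subspaces $L_i$ are known.

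The choice $L_i=\Re^n$ is always allowed.

**Proposition 3.1:** Let Assumption 3.1 hold, let $x_0\in X$ satisfy $dist(x_0,X^*)\le d$, and let $K=Cd/\delta\ge1$. A deterministic method that makes $O(\Gamma(K))$ calls, all at points of $X$, finds $\bar x\in X$ with $\|\bar x-x_0\|\le d$ and

$$f(\bar x)\le f^*+\epsilon+Rd+\delta.$$

**Proof:** Translate and scale the variables so that the initial point is the origin and $d=1$. This multiplies $C_i$ and $R_i$ by the original $d$. Let $Y$ be the intersection of $X$ with the unit ball, and fix $x^*\in X^*\cap Y$. Run the method of Section 2 with $3K$ in place of $K$, with $\pi_i=C_i/C$, and with

$$h_k=\frac{\tilde g_k+R_{i_k}x_k}{3C_{i_k}},$$

where $\tilde g_k$ is the reply to its call $(i_k,x_k)$. Every $\epsilon_i$-subgradient of $f_i$ has norm at most $C_i$, so $\|h_k\|\le1$. The bound on the number of calls follows from Prop. 2.1 and $\Gamma(3K)\le9\Gamma(K)$.

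Since $\|x^*\|\le1$,

$$\|x_k-x^*\|\le\frac{1+\|x_k-x^*\|^2}2\le1+x_k'(x_k-x^*).$$

Hence, for $i=i_k$, Eqs. (1.2)–(1.3) give

$$\begin{aligned}f_i(x_k)-f_i(x^*)&\le\tilde g_k'(x_k-x^*)+R_i\|x_k-x^*\|+\epsilon_i\\&\le3C_i\,h_k'(x_k-x^*)+R_i+\epsilon_i.\end{aligned}\tag{3.1}$$

Choose $v_i\in\partial f_i(\bar x)$, so that $v_i\in L_i$ and $\|v_i\|\le C_i$, and define

$$a_i(z)=\frac{f_i(\bar x)+v_i'(z-\bar x)-f_i(x^*)-R_i-\epsilon_i}{3C_i}.$$

Convexity gives $3C_ia_i(z)\le f_i(z)-f_i(x^*)-R_i-\epsilon_i$. Thus $a_i(0)\le1$, and Eq. (3.1) implies Eq. (2.12) with $x=x^*$. By Prop. 2.1,

$$\frac{f(\bar x)-f^*-R-\epsilon}{3C}=\sum_{i=1}^m\pi_ia_i(\bar x)<\frac1{3K},$$

which is the desired estimate. **Q.E.D.**

If $f_i$ depends on $n_i$ coordinates and every coordinate is used, then $n\le\nu$ and $\Gamma(K)=O(\nu\ln(1+K))$. Thus Prop. 3.1 also gives the count of [DJL22], from noisy subgradients alone.

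The next example shows that, without function values, the term $Rd$ cannot be reduced and the term $\epsilon$ cannot be reduced by more than half.

**Example 3.1:** Let $m=n=1$ and $X=[-d,d]$, and consider the two functions

$$f_\pm(x)=\Big(R+\frac\epsilon{2d}\Big)\max\{d\mp x,0\}.$$

At every $x\in X$, the scalar $\mp R$ is an $\epsilon$-subgradient of $f_\pm$. Hence the reply $\tilde g=0$ is admissible throughout $X$ for both functions. Both optimal values are zero, while $f_+(\bar x)+f_-(\bar x)=2Rd+\epsilon$ for every $\bar x\in X$. One of the two errors is at least $Rd+\epsilon/2$.

### Convergence for a Sharp Set of Minima

Under a linear growth condition, we combine Prop. 3.1 with the standard device of restarting (see, e.g., Yang and Lin [YaL18]).

**Assumption 3.2:** The set $X^*$ is nonempty, $\epsilon$ is known, and for a known $\mu$ with $R<\mu\le C$,

$$f(x)-f^*\ge\mu\,dist(x,X^*),\qquad\forall\ x\in X.$$

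**Proposition 3.2:** Let Assumptions 3.1 and 3.2 hold, and let $\bar x_0\in X$ and $d_0>0$ satisfy $dist(\bar x_0,X^*)\le d_0$. Fix $\theta\in(0,1)$, and set

$$K=\frac C{\theta(\mu-R)},\qquad q=1-(1-\theta)\frac{\mu-R}\mu.$$

With $O(\Gamma(K))$ calls per point, one can generate $\bar x_1,\bar x_2,\ldots\in X$ such that

$$f(\bar x_j)\le f^*+\frac{\mu\epsilon}{(1-\theta)(\mu-R)}+\mu d_0q^j,\qquad\forall\ j\ge1.$$

If $\epsilon=0$, then $\{\bar x_j\}$ converges linearly to a point of $X^*$.

**Proof:** Let $d_{j+1}=qd_j+\epsilon/\mu$. Given $dist(\bar x_j,X^*)\le d_j$, apply Prop. 3.1 with initial point $\bar x_j$, radius $d_j$, and $\delta=\theta(\mu-R)d_j$. Its output satisfies

$$f(\bar x_{j+1})-f^*\le\epsilon+Rd_j+\theta(\mu-R)d_j=\mu d_{j+1},$$

so $dist(\bar x_{j+1},X^*)\le d_{j+1}$. The estimate follows from $d_j\le d_0q^j+\epsilon/(\mu(1-q))$. If $\epsilon=0$, then $\|\bar x_{j+1}-\bar x_j\|\le d_0q^j$, so the sequence converges linearly, and its limit is optimal. **Q.E.D.**

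## 4. LOWER BOUNDS FOR DETERMINISTIC METHODS

In this section, a call $(i,q)$ may be made at any $q\in\Re^n$. It returns the exact value $f_i(q)$ and an exact subgradient. A rule for selecting the subgradient is regarded as part of each function.

Let $\mathcal N(m,n,K)$ be the least number of calls with which a deterministic method can guarantee $f(\bar x)\le f^*+Cd/K$ when $X$ is a ball of radius $d$ and $C_i=C/m$. By scaling, it does not depend on $C$ or $d$. Here $\Gamma(K)$ is given by Eq. (1.4).

**Proposition 4.1:** There is an absolute constant $c>0$ such that, for all $K\ge4$:

(a) $\mathcal N(m,n,K)\ge c\,n\ln(1+K^2/n)$ for all $m$ and $n$.

(b) If $n\ge K\ln(mK)$, then $\mathcal N(m,n,K)\ge c\,\Gamma(K)$.

(c) If $m\ge2$ and $n\ge910\ln(mn)$, then
$$\mathcal N(m,n,K)\ge\frac{c\,\Gamma(K)}{\ln n\,\ln(mn)}.$$

Part (a) is classical [NeY83], and we include its short proof. We first show how a construction that resists $S$ calls can be repeated at smaller scales, adapting the nesting argument of [NeY83] to sums.

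Fix $m$, $n$, a norm $|\cdot|$, an integer $S\ge m$, and $\eta\in(0,1/2]$. We say that *property $P(S,\eta)$* holds if, for every deterministic method, there are a point $z$ with $|z|\le1$, nonnegative convex functions $\phi_i$, and affine functions $a_i$, all 1-Lipschitz for $|\cdot|$, such that:

(i) $\phi_i(z)=0$, and $\phi_i(x)\ge|x-z|-2$ for all $x$.

(ii) $a_i(z)=\eta$, and $\sum_ia_i(x)=m\eta$ for all $x$.

(iii) When the method is run on $\phi_1,\dots,\phi_m$, each of its first $S$ calls $(i,q)$ satisfies $a_i(q)\le\phi_i(q)-\eta$.

**Lemma 4.1:** Let $P(S,\eta)$ hold, and let $J\ge1$ be an integer. For every deterministic method that makes at most $JS-m$ calls, there are nonnegative 1-Lipschitz convex functions $f_i$ with $f_i(0)\le1$, and a point $x^\circ$ with $|x^\circ|\le2$, such that the output $\bar x\in\Re^n$ satisfies

$$\frac1m\sum_{i=1}^m\big(f_i(\bar x)-f_i(x^\circ)\big)\ge2\eta\,(\eta/6)^{2J-2}.$$

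**Proof:** For $J=1$, extend the method so that it calls every component at its output, and apply $P(S,\eta)$. By (ii) and (iii), $\frac1m\sum_i\phi_i(\bar x)\ge2\eta$. We take $f_i=\phi_i$ and $x^\circ=z$.

For $J>1$, apply $P(S,\eta)$ to the given method, and put $\gamma=\eta/6$. For any nonnegative 1-Lipschitz convex functions $\hat f_i$ with $\hat f_i(0)\le1$, define

$$\psi_i(x)=\tfrac12a_i(x)+\gamma^2\hat f_i\big((x-z)/\gamma\big),\qquad f_i=\max\{\phi_i,\psi_i\}.$$

Use the subgradient of $\phi_i$ where $\phi_i\ge\psi_i$, and that of $\psi_i$ elsewhere. The functions $f_i$ are nonnegative, convex, and 1-Lipschitz. Also $f_i(0)\le1$, since $\phi_i(0)\le1$ and $\psi_i(0)\le(1+\eta)/2+\gamma+\gamma^2<1$.

At each of the first $S$ calls, (i) and (iii) give

$$\psi_i(q)\le\tfrac12\big(\phi_i(q)-\eta\big)+\gamma\big(\phi_i(q)+2\big)+\gamma^2<\phi_i(q).$$

Hence these replies do not depend on the $\hat f_i$. Each later call can be answered with one call to $\hat f_i$. The rest of the run is thus a deterministic method for the $\hat f_i$, with at most $(J-1)S-m$ calls and with output $(\bar x-z)/\gamma$.

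Choose $\hat f_i$ and $\hat x^\circ$ by induction, and let $x^\circ=z+\gamma\hat x^\circ$. Then $|x^\circ|\le2$ and

$$\phi_i(x^\circ)\le2\gamma=\tfrac12(\eta-2\gamma)\le\psi_i(x^\circ).$$

Thus $f_i(x^\circ)=\psi_i(x^\circ)$, while $f_i(\bar x)\ge\psi_i(\bar x)$. Since $\sum_ia_i$ is constant, the error for the $f_i$ is at least $\gamma^2$ times the error for the $\hat f_i$. **Q.E.D.**

The main construction divides the calls into rounds, as in [WoS16]. The dimension is now too small for new directions to be orthogonal to all earlier queries. Instead, we confine the relevant points to small balls, an idea related to the wall function of Bubeck, Jiang, Lee, Li, and Sidford [BJL19]. We control the remaining correlations with a hyperbolic cosine potential, as in Spencer [Spe77].

**Lemma 4.2:** Let $m\ge2$, let $N\ge7$ be an integer, and let $b=\lceil128\ln(mN)\rceil$. If $n\ge Nb$, then $P(S,\eta)$ holds for the Euclidean norm with

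$$S=(N-1)\lfloor m/2\rfloor,\qquad\eta=\frac1{24N}.$$

**Proof:** Until the last paragraph, we magnify all lengths by $\sqrt{Nb}$. We may assume that the method makes at least $S$ calls.

Let $E_1,\dots,E_N$ be mutually orthogonal coordinate subspaces of dimension $b$. Let $\Pi_t$, $\Pi_{\le t}$, and $\Pi_{>t}$ be the projections on $E_t$, on $E_1+\cdots+E_t$, and on $E_{t+1}+\cdots+E_N$. Draw independent uniform sign vectors $\xi_t\in E_t$. With $\rho^2=4\ln(mN)$, set

$$z_t=\xi_1+\cdots+\xi_t,\qquad B_t=\{z_t+w\mid w=\Pi_{>t}w,\ \|w\|\le\rho\}.$$

Divide the first $S$ calls into rounds $t=1,\dots,N-1$ of $\lfloor m/2\rfloor$ calls each, and add a round $N$ without calls.

*Construction of the replies.* We maintain a polyhedron $H$, initially $\Re^n$, and finite sets $Z_i$, initially empty. If $z_t\notin H$ at the start of round $t$, the construction fails and stops. Otherwise, let $(i,q)$ be the $k$th call, made in round $t$. Let $p$ be the projection of $q$ on

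$$\mathrm{conv}\big(Z_i\cup(B_t\cap H)\big).$$

By a fixed rule, choose $\zeta_k=z_t+w_k\in B_t\cap H$ with $p\in\mathrm{conv}(Z_i\cup\{\zeta_k\})$, and add $\zeta_k$ to $Z_i$. Return the value $\|q-p\|$ and the subgradient $(q-p)/\|q-p\|$, or zero if $q=p$. Then add to the description of $H$ the inequality

$$(q-p)'(x-p)\le0.\tag{4.1}$$

This inequality holds on $Z_i$ and on $B_t\cap H$, so $z_t$ remains in $H$ during the round. Everything in round $t$ is determined by $\xi_1,\dots,\xi_t$.

If the construction does not fail, use the final sets $Z_i$ to define

$$P_i=\mathrm{conv}(Z_i\cup\{z_N\}),\qquad\phi_i(x)=dist(x,P_i).$$

For each call $(i,q)$, the point $p$ lies in $P_i$. Moreover, Eq. (4.1) holds on all of $P_i$, since the later points of $Z_i$ and the point $z_N$ were taken from $H$. Thus $p=\mathcal P_{P_i}[q]$, and all replies are correct for the $\phi_i$.

*Probability of failure.* Consider a call in round $t$, with $H$ as it was before the call. The polyhedron $H$ contains $z_t$, a relative interior point of $B_t$. Hence the support function of $B_t\cap H$ is the infimal convolution of the two support functions, and the infimum is attained ([Roc70], Theorem 20.1). So $q-p=e+\hat e$, where

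$$e'z_t+\rho\|\Pi_{>t}e\|+\sup_{x\in H}\hat e'x\le(q-p)'p.$$

A point $z_s\in H$ with $s>t$ can therefore violate Eq. (4.1) only if $e'(z_s-z_t)>\rho\|\Pi_{>t}e\|$. By Hoeffding's inequality, this has conditional probability at most $\exp(-\rho^2/2)=(mN)^{-2}$. Summing over calls and over $s$, the construction fails with probability at most $SN(mN)^{-2}\le1/4$.

*Construction of the slopes.* Let $\chi_{i,t}=0$ if component $i$ is called in round $t$, and $\chi_{i,t}=1$ otherwise. Put $\chi_{i,0}=0$. After a failure, regard the remaining rounds as empty and set the remaining $w_k$ to zero. We will show that, with probability greater than $1/2$, there are vectors $y_1,\dots,y_m$ with

$$y_i'z_t=\chi_{i,t},\qquad|y_i'w_k|\le\frac18,\qquad\|y_i\|^2\le\frac{2N}b,\qquad\forall\ i,t,k.\tag{4.2}$$

Fix $i$. Starting from $y^0=0$, we construct $y^t\in E_1+\cdots+E_t$ and take $y_i=y^N$. Write

$$\alpha_{k,t}=\frac b2\,(y^t)'w_k,\qquad\omega_{k,t}=\exp\big(-\|\Pi_{\le t}w_k\|^2\big),\qquad\Phi_t=\sum_{k=1}^S\omega_{k,t}\cosh\alpha_{k,t}.$$

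The vector $\Pi_{\le t}w_k$ vanishes unless call $k$ precedes round $t$. Hence it is determined by $\xi_1,\dots,\xi_{t-1}$, and so is

$$\bar w_t=\sum_{k=1}^S\omega_{k,t}\sinh(\alpha_{k,t-1})\,\Pi_tw_k.$$

Let $\tilde\Pi_t$ be the projection on the subspace of $E_t$ orthogonal to $\bar w_t$, and set

$$v_t=\tilde\Pi_t\xi_t,\qquad y^t=y^{t-1}+\frac{\chi_{i,t}-\chi_{i,t-1}}{\max\{\|v_t\|^2,b/2\}}\,v_t.$$

The increments $\Delta_k=\alpha_{k,t}-\alpha_{k,t-1}$ satisfy

$$|\Delta_k|\le|\xi_t'\tilde\Pi_tw_k|,\qquad\sum_k\omega_{k,t}\,\Delta_k\sinh\alpha_{k,t-1}=0.\tag{4.3}$$

Both relations hold however $\chi_{i,t}$ depends on $\xi_t$. Since $\sinh|\Delta|-|\Delta|\le\cosh\Delta-1$, the addition formula gives

$$\cosh(\alpha+\Delta)\le\Delta\sinh\alpha+(2\cosh\Delta-1)\cosh\alpha.$$

With $\sigma=\|\Pi_tw_k\|$, the first relation in Eq. (4.3) yields

$$\mathbf E\big[2\cosh\Delta_k-1\mid\xi_1,\dots,\xi_{t-1}\big]\le2\exp(\sigma^2/2)-1\le\exp(\sigma^2).$$

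Combining these facts with the second relation in Eq. (4.3), we see that $\Phi_t$ is a supermartingale. Thus $\mathbf E[\Phi_N]\le\Phi_0=S$.

If $|y_i'w_k|>1/8$ for some $k$, then $\Phi_N\ge\frac12\exp(b/16-\rho^2)\ge\frac12(mN)^4$. By Markov's inequality, this has probability at most $(mN)^{-3}$. Also, $b-\|v_t\|^2$ is the squared component of $\xi_t$ along $\bar w_t$, or zero if $\bar w_t=0$. So $\|v_t\|^2<b/2$ has probability at most $2\exp(-b/4)$.

Over all $i$ and $t$, these probabilities add up to at most $m(mN)^{-3}+2(mN)^{-31}<1/2$. Outside these events, Eq. (4.2) holds, because $v_t'\xi_t=\|v_t\|^2\ge b/2$.

*Conclusion.* Fix an outcome for which the construction does not fail and Eq. (4.2) holds. Let $\bar y=\frac1m\sum_iy_i$. In every round, at least half of the components are not called. Hence, for $\zeta_k\in Z_i$,

$$y_i'\zeta_k\le\frac18,\qquad\bar y'\zeta_k\ge\frac38.$$

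Since round $N$ is empty, $(y_i-\bar y)'z_N=0$.

Return to the original scale, with $z=z_N/\sqrt{Nb}$. Since $\rho^2\le b$, the rescaled sets $P_i$ lie in the unit ball, and (i) follows. Define

$$a_i(x)=\eta\Big(1+8\sqrt{Nb}\,(y_i-\bar y)'x\Big).$$

These functions satisfy (ii), and their Lipschitz constants are at most $16\sqrt2\,N\eta<1$. On the rescaled set $\mathrm{conv}(Z_i)$ we have $a_i\le-\eta$. For each call $(i,q)$, this set contains $p$, so

$$a_i(q)\le-\eta+\|q-p\|=\phi_i(q)-\eta,$$

which is (iii). **Q.E.D.**

**Proof of Proposition 4.1:** (a) We first verify $P(p,1/2)$ for one function on $\Re^p$ with the maximum norm. At the $k$th query $q$, select an unused coordinate $j_k$ with the largest $|q_{j_k}|$, and a sign $s_k$ with $s_kq_{j_k}=|q_{j_k}|$. Let

$$\phi(x)=\max\big\{\|x\|_\infty-1,\ 1+s_1x_{j_1},\ \dots,\ 1+s_px_{j_p}\big\},$$

with the subgradient taken from the first active term. At the $k$th query, no later term exceeds $1+s_kq_{j_k}$. So the reply is determined at that time, and $\phi(q)\ge1$. Conditions (i)–(iii) hold with $z_{j_k}=-s_k$ and $a\equiv1/2$.

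Now take

$$p=\min\{n,\lfloor K^2/16\rfloor\},\qquad J=1+\Big\lfloor\log_{144}\frac K{4\sqrt p}\Big\rfloor.$$

Regard the function given by Lemma 4.1 as a function of the first $p$ coordinates in $\Re^n$, and split it into $m$ equal components. We may take $C=1$ and $d=2\sqrt p$. With fewer than $Jp$ calls, the error is at least $144^{1-J}\ge4\sqrt p/K>Cd/K$. Thus $\mathcal N\ge Jp$. If $p=n$, then $J$ is at least a constant multiple of $\ln(1+K^2/n)$. Otherwise, $p\ge K^2/32\ge n\ln(1+K^2/n)/32$.

(b), (c) By part (a), it suffices to treat the second term of $\Gamma(K)$, which is at most $mK$. We may assume that $m\ge2$, since for $m=1$ the first term dominates.

We always have $\mathcal N\ge m/2$. Indeed, take $C=d=1$ and answer as if all components were zero. If fewer than $m/2$ calls are made, let each uncalled component be $|x_1-s|/m$, where $s\in\{-1,1\}$ and $s\bar x_1\le0$. The error then exceeds $1/2$. This settles the case $K<910$.

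Let $K\ge910$, and suppose that an integer $N$ satisfies

$$7\le N\le K/130,\qquad130\,N\ln(mN)\le n.\tag{4.4}$$

Then Lemma 4.2 applies, and $S-m\ge(N-4)m/3\ge mN/7$. Use Lemma 4.1 with

$$J=1+\Big\lfloor\frac{\ln\big(K/(25N)\big)}{2\ln(144N)}\Big\rfloor,$$

and divide the components by $m$, so that $C=1$ and $d=2$. The resulting error is at least $(12N)^{-1}(144N)^{2-2J}>2/K$. Therefore

$$\mathcal N(m,n,K)>JS-m\ge JmN/7.\tag{4.5}$$

For (b), the choice $N=\lfloor K/130\rfloor$ satisfies Eq. (4.4), and Eq. (4.5) gives a constant multiple of $mK$.

For (c), the choice $N=\lfloor\min\{K,n/\ln(mn)\}/130\rfloor$ satisfies Eq. (4.4). If the minimum is $K$, we conclude as in (b). Otherwise, $N$ is of order $n/\ln(mn)$. Since $K/N\ge130$ and $N\le n$, the integer $J$ is at least a constant multiple of $\ln(1+K/n)/\ln n$. The result follows from Eq. (4.5). **Q.E.D.**

Exact replies are admissible in the model (1.2)–(1.3), and $\Gamma(2K)\le4\Gamma(K)$. Hence, in the range of part (b), the complexity of reaching accuracy $\delta$ keeps the same order if we withhold all function values and allow any errors with $\epsilon+Rd\le\delta/2$ and known $R_i\le C_i$.

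## 5. IMPLICATIONS FOR SADDLE POINT PROBLEMS AND VARIATIONAL INEQUALITIES

Proposition 2.1 does not require the replies to come from an objective function. This allows us to replace the differences $f_i(z)-f_i(x)$ by more general functions $\varphi_i(z,x)$.

**Assumption 5.1:** For every $x\in X$, the function $\varphi_i(\cdot,x)$ is convex and $C_i$-Lipschitz on $\Re^n$, and $\varphi_i(x,x)=0$. A call $(i,z)$ with $z\in X$ returns $g+r$, where $\|g\|\le C_i$, $\|r\|\le R_i\le C_i$, and

$$\varphi_i(z,x)\le g'(z-x)+\epsilon_i,\qquad\forall\ x\in X.$$

The scalars $C_i$ and $R_i$ are known.

**Proposition 5.1:** Let Assumption 5.1 hold, let $X$ lie in the ball of radius $d$ around $x_0\in X$, and let $K=Cd/\delta\ge1$. With $\Gamma(K)$ as in Eq. (1.4), a deterministic method that makes $O(\Gamma(K))$ calls finds $\bar x\in X$ with

$$\sup_{x\in X}\sum_{i=1}^m\varphi_i(\bar x,x)\le\epsilon+Rd+\delta.\tag{5.1}$$

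**Proof:** Normalize and run the method as in the proof of Prop. 3.1. Fix any $x\in X$. The calculation leading to Eq. (3.1) gives, for $i=i_k$,

$$\varphi_i(x_k,x)\le3C_i\,h_k'(x_k-x)+R_i+\epsilon_i.$$

Let $a_i$ be a supporting affine function at $\bar x$ of $\big(\varphi_i(\cdot,x)-R_i-\epsilon_i\big)/(3C_i)$. Its slope has norm at most 1, its value at the origin is at most 1, and Eq. (2.12) holds. Proposition 2.1 gives the bound for this $x$. Since $\bar x$ does not depend on $x$, Eq. (5.1) follows. **Q.E.D.**

For monotone operators $F_i:X\to\Re^n$ with $\|F_i\|\le C_i$, take $\varphi_i(z,x)=F_i(x)'(z-x)$ and $g=F_i(z)$. The left-hand side of Eq. (5.1) is then the weak gap of the variational inequality defined by $\sum_iF_i$.

For convex-concave functions $\mathcal L_i$ that are $C_i/\sqrt2$-Lipschitz in each argument, and for $X=X_1\times X_2$, take

$$\varphi_i(z,x)=\mathcal L_i(z_1,x_2)-\mathcal L_i(x_1,z_2),\qquad g=(g_1,-g_2),$$

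where $g_1$ is a subgradient in the first argument and $g_2$ is a supergradient in the second, both at $z$. The left-hand side of Eq. (5.1) is then the duality gap of $\sum_i\mathcal L_i$ at $\bar x$.

## 6. REFERENCES

[BJL19] Bubeck S., Jiang Q., Lee Y. T., Li Y., and Sidford A., "Complexity of Highly Parallel Non-Smooth Convex Optimization," Advances in Neural Information Processing Systems, Vol. 32, 2019.

[CCG05] Cesa-Bianchi N., Conconi A., and Gentile C., "A Second-Order Perceptron Algorithm," SIAM J. on Computing, Vol. 34, 2005, pp. 640–668.

[DJL22] Dong S., Jiang H., Lee Y. T., Padmanabhan S., and Ye G., "Decomposable Non-Smooth Convex Optimization with Nearly-Linear Gradient Oracle Complexity," arXiv:2208.03811, 2022.

[Fit88] Fitzpatrick S., "Representing Monotone Operators by Convex Functions," Proc. Centre for Mathematical Analysis, Australian National University, Vol. 20, 1988, pp. 59–65.

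[Gla26] Gladin E., "Dimension-Adaptive Accuracy Certificates for Convex Optimization," arXiv:2610.11448, 2026.

[Kha90] Khachiyan L. G., "An Inequality for the Volume of Inscribed Ellipsoids," Discrete and Computational Geometry, Vol. 5, 1990, pp. 219–222.

[Kiw04] Kiwiel K. C., "Convergence of Approximate and Incremental Subgradient Methods for Convex Optimization," SIAM J. on Optimization, Vol. 14, 2004, pp. 807–840.

[NeB01] Nedić A. and Bertsekas D. P., "Incremental Subgradient Methods for Nondifferentiable Optimization," SIAM J. on Optimization, Vol. 12, 2001, pp. 109–138.

[NeB10] Nedić A. and Bertsekas D. P., "The Effect of Deterministic Noise in Subgradient Methods," Math. Programming, Vol. 125, 2010, pp. 75–99.

[NeY83] Nemirovski A. S. and Yudin D. B., Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[NOR10] Nemirovski A., Onn S., and Rothblum U. G., "Accuracy Certificates for Computational Problems with Convex Structure," Mathematics of Operations Research, Vol. 35, 2010, pp. 52–78.

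[Opt26] "Optimal Oracle Complexity across All Dimensions with Quadratic Work per Iteration," arXiv:2612.37288, 2026.

[Roc70] Rockafellar R. T., Convex Analysis, Princeton University Press, 1970.

[SoZ98] Solodov M. V. and Zavriev S. K., "Error Stability Properties of Generalized Gradient-Type Algorithms," J. Opt. Theory and Appl., Vol. 98, 1998, pp. 663–680.

[Spe77] Spencer J., "Balancing Games," J. Combinatorial Theory, Ser. B, Vol. 23, 1977, pp. 68–74.

[TKE88] Tarasov S. P., Khachiyan L. G., and Erlikh I. I., "The Method of Inscribed Ellipsoids," Soviet Mathematics Doklady, Vol. 37, 1988, pp. 226–230.

[WoS16] Woodworth B. and Srebro N., "Tight Complexity Bounds for Optimizing Composite Objectives," Advances in Neural Information Processing Systems, Vol. 29, 2016; arXiv:1605.08003.

[YaL18] Yang T. and Lin Q., "RSG: Beating Subgradient Method without Smoothness and Strong Convexity," J. Machine Learning Research, Vol. 19, 2018.
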